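# TWO BINDINGS COMPOSE, THREE DO NOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response that depends on one pairing of its inputs can be compressed exactly by renaming paired inputs together. We ask how many different pairings one family of renamings can respect. Allowing every permutation group, we prove that the answer is two. For responses on $r$ objects with singleton discrepancies $O(1/r)$, any two bindings share a quotient with polynomially many states at every fixed tolerance. Three random bindings require exponentially many. In general, bindings share accurate polynomial quotients exactly when their union is hyperfinite. For random bindings we determine the asymptotically optimal error at every superpolynomial state budget. It is attained by keeping the identities of a densest set of slots and counting small patterns elsewhere. We also find sharp costs on both sides of the threshold. Retaining a total of $2-\gamma$ out of $d$ random bindings takes $r^{2^{(2+o(1))/\gamma}}$ states, while retaining $2+\gamma$ takes $2^{(1+o(1))r\gamma\log_{d-1}(1/\gamma)}$.

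## 1 INTRODUCTION

The same inputs can take part in several relations. One output of a model may pair each fact with the rule about the same object, while another pairs it with the rule that follows it in the prompt. Anonymous (2027) showed that a single pairing already defeats independent exchanges within blocks, and that coordinated renaming restores an exact quotient with $O(r^3)$ states. That renaming is specific to one pairing and generally breaks any other. It is therefore unclear whether the remedy itself composes.

We study *common quotients*, in which one permutation group must serve responses with different bindings. The group is unrestricted. It may preserve each binding only in part, and different elements may preserve different parts. We measure the fraction of each binding that the quotient retains and maximize the total under a state budget.

We prove four results.

- Polynomially many states can retain any two bindings to any accuracy. This total of two can be divided arbitrarily among more bindings (Theorem A).
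- For given bindings, polynomial quotients retain exactly what subgraphs with bounded components retain (Theorem B).
- For random bindings, the optimal tradeoff over all groups is a densest subgraph profile. A total bounded above two needs exponentially many states (Theorem C).
- The cost of approaching two has sharp asymptotics from either side (Theorem D).

## 2 RELATED WORK

The query protocol, quotient error and relation count response come from Anonymous (2027), whose state lower bounds concern block quotients of one binding. Groups with few orbits on subsets have been studied in circuit complexity (Clote & Kranakis, 1991; Babai et al., 1992), and Falque & Thiéry (2020) classify their infinite analogues. Babai & Pyber (1994) show that few orbits force large alternating composition factors. These results concern exact symmetry. We apply the last of them to approximate symmetry by extracting an invariant graph of bounded degree, whose composition factors are controlled as in Luks (1982). The resulting criterion is Elek's notion of hyperfiniteness (see Elek, 2012). The contrast between two and three reflects the familiar amenability of $\mathbb Z_2*\mathbb Z_2$ and nonamenability of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$.

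The closest lower bounds concern robust asymmetry. In suitable random graphs of sufficiently large degree, a permutation that moves many vertices breaks proportionally many edges (O'Donnell et al., 2014; Feige, 2014; Goldreich & Wigderson, 2021). Such statements imply exponential state counts at small enough error, but they locate neither the threshold nor the rate. For unions of colored matchings we obtain both, down to degree three. Our count of permutations uses the edge orbit decomposition from graph alignment (Wu et al., 2023). In that literature, permuting small trees obstructs recovery (Ganassali et al., 2021), and dense subgraphs determine what can be recovered (Du, 2025). Here an additional step converts the orbit count of an arbitrary group into a bound on the fixed points of almost all its elements. Our estimate for small dense sets follows the first moment approach of Bollobás (1988).

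## 3 COMMON QUOTIENTS

### 3.1 Query protocol and bindings

Let $N=X\sqcup Y$ consist of $r\ge2$ fact slots and $r$ rule slots, and put $n=2r$. A response is a function $v:2^N\to\mathbb R$, and norms refer to a uniform coalition. Its largest singleton discrepancy is

$$q(v)=\max_{x\ne y}\ \mathbb E_C\,[v(C\cup\{x\})-v(C\cup\{y\})]^2,$$

where $C$ is a uniform subset of $N\setminus\{x,y\}$. For $G\le\mathrm{Sym}(N)$, let $K(G)$ be the number of orbits on $2^N$, let $P_G$ average over $G$, and put $E_G(v)=\|v-P_Gv\|_2^2$. Theorem A of Anonymous (2027), applied to one block $U$, gives

$$E_{\mathrm{Sym}(U)}(v)\le |U|\,q(v)/8. \tag{1}$$

A *binding* is a perfect matching $M$ between $X$ and $Y$. A response is *$M$-bound* if it is invariant under coordinated renaming, that is, under all permutations preserving $X$, $Y$ and $M$. The basic example is the relation count

$$Q_M(S)=\frac1{\sqrt r}\sum_{\{x,y\}\in M}\sigma_x\sigma_y,\qquad \sigma_x=2\cdot\mathbf 1\{x\in S\}-1.$$

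Given bindings $M_1,\dots,M_d$, let $H$ be their union, a $d$-regular multigraph in which the edges of $M_i$ have color $i$. The number $d\ge2$ is fixed. *Random bindings* are independent and uniform. *With high probability* means with probability tending to one as $r\to\infty$.

### 3.2 Retention and subgraph quotients

The *retention* $\rho_G(M)$ is the largest $\rho\le1$ such that

$$E_G(v)\le(1-\rho)\,\frac{r\,q(v)}8\qquad\text{for every $M$-bound response }v. \tag{2}$$

Coordinated renaming has retention one. The next two propositions show that keeping only the fact and rule counts has retention zero. The total retention is $R(G)=\sum_i\rho_G(M_i)$.

Say that a permutation $g$ *preserves* an edge of $H$ if its image is an edge of the same color. Let $a(g)$ be the number of preserved edges.

**Proposition 1** (Retention is at most overlap)**.** *With $g$ uniform in $G$ and $O$ ranging over the $G$-orbits of unordered pairs,*

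$$\rho_G(M)\le\|P_GQ_M\|_2^2=\frac{\mathbb E\,|M\cap g^{-1}M|}r=\frac1r\sum_O\frac{|O\cap M|^2}{|O|}. \tag{3}$$

*Proof.* Substituting a slot for its partner leaves $Q_M$ unchanged. For other slots $x,y$, with partners $x^*,y^*$, the change is $2(\sigma_{x^*}-\sigma_{y^*})/\sqrt r$. Hence $q(Q_M)=8/r$, and the inequality follows from (2) and $\|Q_M\|_2=1$. The monomials $\sigma_x\sigma_y$ are orthonormal, so expanding $\langle Q_M,P_GQ_M\rangle$ gives the first equality. The second holds because $g$ sends a pair to a uniform member of its orbit. ∎

For a spanning subgraph $F\subseteq H$, let $G_F$ be its group of automorphisms preserving sides and colors.

**Proposition 2** (Subgraph quotients)**.** *If $F$ has $m_i$ edges of color $i$, then $\rho_{G_F}(M_i)\ge m_i/r$. If $Z$ is a union of components of $F$, then*

$$K(G_F)\le2^{|Z|}(n+1)^T, \tag{4}$$

*where $T$ counts the isomorphism types of a component outside $Z$ together with a marked subset. If these components have at most $b$ slots, then $T$ is bounded in terms of $b$ and $d$.*

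*Proof.* Let $v$ be $M_i$-bound. Let $U$ be the set of $r-m_i$ facts whose edge of color $i$ is missing from $F$, and put $f=P_{\mathrm{Sym}(U)}v$.

Given $g\in G_F$, let $h$ be the coordinated renaming of $M_i$ that agrees with $g$ on $Y$. It also agrees with $g$ on $X\setminus U$. Thus $h$ preserves $U$ and $h^{-1}g\in\mathrm{Sym}(U)$. Since $h$ fixes $v$ and normalizes $\mathrm{Sym}(U)$, it fixes $f$. Hence $g$ fixes $f$, and (1) gives

$$E_{G_F}(v)\le\|v-f\|_2^2\le(r-m_i)q(v)/8.$$

Two coalitions lie in the same orbit if they agree on $Z$ and have equally many marked components of each type outside $Z$. This gives (4). ∎

Our constructions use Proposition 2, so they serve all bound responses simultaneously. Our impossibility results use Proposition 1, so they already hold for the $d$ relation counts.

## 4 TWO BINDINGS SHARE A COMPACT QUOTIENT

**Theorem A (A total of two is always attainable).**

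1. *For any two bindings and any integer $s\ge1$, some group satisfies*

$$\boxed{K(G)\le(n+1)^{10\cdot2^s},\qquad \rho_G(M_1)+\rho_G(M_2)\ge2-\frac4s.} \tag{5}$$

*In particular, $E_G(v)\le r\,q(v)/(2s)$ for every response bound to either of them.*

2. *Let $\eta>0$, and let $\rho\in[0,1]^d$ satisfy $\sum_i\rho_i\le2$. For any $d$ bindings, some group with $K(G)\le n^{D(d,\eta)}$ has $\rho_G(M_i)\ge\rho_i-\eta$ for every $i$.*

The union of two bindings consists of alternating cycles. Cutting them into short paths creates larger objects that can be renamed while respecting most of both bindings. For more bindings, a flow selects a subgraph with the required colors and at most one cycle per component. Appendix A gives both constructions.

### 4.1 Which bindings compose

Particular bindings may allow a larger total, for example when they coincide. Cutting $H$ into bounded pieces accounts for every such case.

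**Theorem B (Characterization at polynomial budgets).** *Fix a sequence of $d$-tuples of bindings with $r\to\infty$, and a vector $\rho\in[0,1]^d$. The following are equivalent.*

1. *For every $\eta>0$ there is $D$ such that, for all large $r$, some group with $K(G)\le n^D$ has $\rho_G(M_i)\ge\rho_i-\eta$ for every $i$.*
2. *The same holds with $\|P_GQ_{M_i}\|_2^2$ in place of $\rho_G(M_i)$.*
3. *For every $\eta>0$ there is $b$ such that, for all large $r$, some subgraph of $H$ with components of at most $b$ slots has at least $(\rho_i-\eta)r$ edges of each color $i$.*

For $\rho=(1,\dots,1)$, the third condition is the definition of hyperfiniteness.

To recover a subgraph from a group, we keep the orbits of pairs in which some binding has density at least $\delta$. They form an invariant graph of bounded degree. Large components of this graph force many states, so almost all slots lie in bounded components. Appendix B gives the proof.

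## 5 RANDOM BINDINGS AND THE LIMIT OF RENAMING

### 5.1 The optimal tradeoff

A larger budget allows some slots to keep their identities, at a cost of one bit each. All edges among those slots then survive. Write $e_H(Z)$ for the number of edges inside $Z$, call $e_H(Z)-|Z|$ the *excess* of $Z$, and define

$$\Phi_H(z)=\max_{|Z|\le z}\,\big(e_H(Z)-|Z|\big).$$

This function is nondecreasing. It satisfies $\Phi_H(z+1)\le\Phi_H(z)+d$ and $0\le\Phi_H(z)\le(d/2-1)\min(z,n)$.

**Theorem C (Optimal retention over all groups).** *Fix $\eta>0$.*

1. *For any $d$ bindings and any $z\ge0$, some group with $K(G)\le2^zn^{D(d,\eta)}$ has*

$$\boxed{R(G)\ge2+\frac{\Phi_H(z)}r-\eta.} \tag{6}$$

2. *For random bindings, with high probability every $G\le\mathrm{Sym}(N)$ satisfies*

$$\boxed{R(G)\le\sum_{i=1}^d\|P_GQ_{M_i}\|_2^2\le2+\frac{\Phi_H(\log_2K(G))}r+\eta.} \tag{7}$$

Thus, for random bindings and $z/\log n\to\infty$, the best total retention with at most $2^z$ states is $2+\Phi_H(z)/r+o(1)$. Together with Theorem A, this also shows that subexponential and polynomial budgets have the same limiting region of attainable retentions, namely $\{\rho\in[0,1]^d:\sum_i\rho_i\le2\}$.

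Appendix A proves the first part. The second combines a statement about single permutations with a statement about groups.

**Proposition 3** (One edge per moved slot)**.** *For random bindings, with high probability every permutation $g$, with fixed set $Z_g$, satisfies*

$$a(g)\le e_H(Z_g)+(n-|Z_g|)+O_d\big(n/\sqrt{\log n}\big). \tag{8}$$

The proof is in Appendix C.

**Proposition 4** (States bound fixed points)**.** *For every group $G$, a uniform $g\in G$, and every integer $m\ge1$,*

$$\boxed{\big(\mathbb E\,|Z_g|^m\big)^{1/m}\le\log_2K(G)+m\log_2n.} \tag{9}$$

*Proof.* By Burnside's lemma, $\mathbb E|Z_g|^m$ is the number of orbits on $N^m$. Choose orbit representatives one coordinate at a time. At each step, the number of choices is the number $p$ of slot orbits of the stabilizer $G'$ of the earlier coordinates. Distinct unions of slot orbits are inequivalent coalitions, so

$$2^p\le K(G')\le[G:G']\,K(G)\le n^mK(G).$$

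Multiplying the $m$ bounds on $p$ proves (9). ∎

*Proof of Theorem C(2).* Take $m=\lceil\sqrt n\rceil$. By Markov's inequality, $|Z_g|$ exceeds $1+n^{-1/4}$ times the right side of (9) with probability at most $(1+n^{-1/4})^{-m}=o(1)$. Since $\log_2K(G)\le n$, we get

$$\mathbb E\big(|Z_g|-\log_2K(G)\big)_+=o(n)$$

uniformly in $G$. On the event of Proposition 3,

$$\mathbb E\,a(g)\le n+\mathbb E\,\Phi_H(|Z_g|)+o(n)\le n+\Phi_H(\log_2K(G))+o(n).$$

Divide by $r$ and apply (3). ∎

The high moment is needed because $\Phi_H$ need not be concave. A bound on the mean of $|Z_g|$ would not rule out gains from a group that occasionally fixes a much larger set.

**Three bindings need not compose.** Consider the bounded response of Anonymous (2027), $v_M=1/2+\psi(Q_M)/8$, where $\psi$ clips to $[-4,4]$, at that paper's tolerance $1/256$. Its Theorem C and Equation 63 give

$$q(v_M)\le\frac1{8r},\qquad\|Q_M-\psi(Q_M)\|_2\le\frac{\mathrm e^{-4}}2.$$

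By our Theorem A with $s=16$, any two such responses have a feasible common quotient of polynomial size.

On the other hand, $E_G(v_M)\le1/256$ implies $\sqrt{E_G(Q_M)}\le(1+\mathrm e^{-4})/2$, and hence $\|P_GQ_M\|_2^2>0.7407$. For three random bindings, apply (7) with $\eta=0.002$ and $\Phi_H(z)\le z/2$. With high probability, every group feasible for all three responses has

$$\boxed{K(G)\ge2^{0.44\,r}.} \tag{10}$$

### 5.2 The cost on either side of two

Let $K_H(\tau)=\min\{K(G):R(G)\ge\tau\}$. Below, $\gamma$ is fixed as $r\to\infty$, and $o_\gamma(1)$ denotes a quantity bounded by a function of $d$ and $\gamma$ that tends to zero with $\gamma$.

**Theorem D (Sharp costs near the threshold).** *Let $d\ge3$, and let $\gamma>0$ be sufficiently small. For random bindings, with high probability,*

$$\boxed{\frac{\log K_H(2-\gamma)}{\log n}=2^{(2+o_\gamma(1))/\gamma},} \tag{11}$$

$$\boxed{\log_2K_H(2+\gamma)=(1+o_\gamma(1))\,r\gamma\log_{d-1}\frac1\gamma.} \tag{12}$$

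*For large $r$, the upper bound in (12) holds for every choice of bindings.*

Below the threshold, a path with $s$ slots keeps $s-1$ edges. Paths of about $2/\gamma$ slots therefore suffice, and the quotient counts their patterns. Above the threshold, each additional edge must close a cycle among slots that keep their identities, which takes about $\log_{d-1}(1/\gamma)$ new slots. Appendix D proves that no group improves either constant.

## 6 DISCUSSION AND CONCLUSION

Separate evidence that several behaviors ignore object names does not justify erasing those names jointly. For three generic bindings, every pair of relation counts has an accurate compact quotient, while the triple has none.

The obstruction concerns identity erasure. One can list the $d$ separate histograms in $O(r^{3d})$ states and predict every bound response exactly. Theorem C shows that, for three or more random bindings, the orbits of a group of slot permutations cannot approach this accuracy at any subexponential size.

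Our results assume uniform coalitions and objects with two slots. We do not determine the state count at total retention exactly two. Below the threshold, (5) and (11) place the constant for the worst bindings between $2$ and $4$.

## REFERENCES

Anonymous. Local substitutions do not compose. Under review at ICLR, 2027.

L. Babai, R. Beals, and P. Takácsi-Nagy. Symmetry and complexity. In *STOC*, 1992.

L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *Journal of Combinatorial Theory, Series A*, 66:160–168, 1994.

B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9:241–244, 1988.

P. Clote and E. Kranakis. Boolean functions, invariance groups, and parallel complexity. *SIAM Journal on Computing*, 20:553–590, 1991.

H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077, 2025.

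G. Elek. Finite graphs and amenability. arXiv:1204.0449, 2012.

J. Falque and N. M. Thiéry. Classification of P-oligomorphic groups, conjectures of Cameron and Macpherson. arXiv:2005.05296, 2020.

U. Feige. On robustly asymmetric graphs. arXiv:1402.1047, 2014.

L. Ganassali, L. Massoulié, and M. Lelarge. Impossibility of partial recovery in the graph alignment problem. In *COLT*, 2021.

O. Goldreich and A. Wigderson. Robustly self-ordered graphs: Constructions and applications to property testing. arXiv:2112.00673, 2021.

E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 25:42–65, 1982.

R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. arXiv:1401.2436, 2014.

Y. Wu, J. Xu, and S. H. Yu. Testing correlation of unlabeled random graphs. *Annals of Applied Probability*, 33, 2023.

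## A CONSTRUCTIONS

A *pseudoforest* is a multigraph with at most one cycle in each component. Two parallel edges count as a cycle.

**Lemma 1.** *For an integer $s\ge1$, any pseudoforest in $H$ can be split into components of at most $ds$ slots by deleting at most $2n/s$ edges.*

*Proof.* Turn each component with more than $ds$ slots into a rooted tree. This uses at most $n/s$ deletions. While a tree has more than $ds$ slots, cut off a minimal descendant subtree with at least $s$ slots. Such a subtree has at most $1+d(s-1)\le ds$ slots, and there are at most $n/s$ cuts. ∎

### A.1 Proof of Theorem A

For the first part, cut each cycle of $M_1\cup M_2$ of length $l>s$ into paths of at most $s$ slots, using $\lceil l/s\rceil\le2l/s$ deletions. At most $4r/s$ edges are lost in total. For each size there are at most four types of alternating path and one type of alternating cycle. Hence $T\le5\sum_{l=1}^s2^l\le10\cdot2^s$, and Proposition 2 gives (5).

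For the second part, form a network with an arc of capacity $\lfloor\rho_ir\rfloor$ from the source to each color $i$. Add unit arcs from each color to its edges, from each edge to its endpoints, and from each slot to the sink. Dividing the flow equally saturates the source arcs and sends at most $\sum_i\rho_i/2\le1$ through each slot.

An integral maximum flow therefore selects $\lfloor\rho_ir\rfloor$ edges of each color $i$ and assigns them distinct endpoints. No component of the selected graph has more edges than slots, so it is a pseudoforest. If $r\ge2/\eta$, apply Lemma 1 with $s=\lceil8/\eta\rceil$ and then Proposition 2. For smaller $r$, use the trivial group. ∎

### A.2 Proof of Theorem C(1)

Let $Z$ attain $\Phi_H(z)$ and put $W=N\setminus Z$. Regularity gives $e_H(W)-e_H(Z)=d(|W|-|Z|)/2$. Since $Z$ has the most edges among sets of its size, so does $W$.

We claim that $H[W]$ has at most one tree component. Suppose it has two, $A$ and $A'$. Remove $A$ from $W$, losing $|A|-1$ edges. Then add $|A|$ slots one at a time, choosing a neighbor of the current set whenever one exists. The first addition gains an edge, because $A'$ is not $d$-regular. A later addition gains nothing only when no edge leaves the current set, and then the preceding addition gained all $d\ge2$ of its edges. The total gain is at least $|A|$, which contradicts maximality.

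Thus $H[W]$ contains a spanning pseudoforest with at least $|W|-1$ edges. Split it by Lemma 1 with $s=\lceil8/\eta\rceil$, and add all of $H[Z]$. The resulting graph has at least $n+\Phi_H(z)-1-\eta r/2$ edges. Proposition 2 gives (6) for $r\ge2/\eta$. For smaller $r$, use the trivial group. ∎

## B GROUPS WITH POLYNOMIALLY MANY STATES

We use the following theorem of Babai & Pyber (1994). There is an absolute constant $c_1>0$ such that, for $t\ge4$, a permutation group of degree $b$ with no composition factor $A_k$, $k>t$, has at least $2^{c_1b/t}$ orbits on subsets.

Fix $0<\delta\le1/2$ and put $\Delta=\lceil d/\delta\rceil$. Let $\Gamma$ be the graph formed by the $G$-orbits $O$ of pairs that satisfy $|O\cap M_i|\ge\delta|O|$ for some $i$. For a component $C$ of $\Gamma$, let $L_C$ be the group induced on $C$ by its setwise stabilizer, and let $K(L_C)$ count its orbits on $2^C$.

**Lemma 2.** *Every component satisfies*

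$$K(L_C)\ge\max\big\{|C|+1,\ 2^{c_1|C|/(2\Delta)}\big\}. \tag{13}$$

*If $K(G)\le n^D$, then all but $O_{d,\delta,D}(n/\log n)$ slots lie in components with $K(L_C)\le D+1$, and hence with $|C|\le D$.*

*Proof.* Fix a slot orbit $\Omega$. All pairs in an orbit $O$ have the same number $c_O$ of endpoints in $\Omega$. The degrees of $\Gamma$ on $\Omega$ are equal, and their sum is

$$\sum_{O\subseteq\Gamma}c_O|O|\le\delta^{-1}\sum_{i,O}c_O|O\cap M_i|=d|\Omega|/\delta.$$

So $\Gamma$ has maximum degree at most $\Delta$.

Subsets of different sizes give $K(L_C)\ge|C|+1$. Order $C$ as $x_1,x_2,\dots$ so that each slot after the first has an earlier neighbor. Let $L_0$ be the stabilizer of $x_1$ in $L_C$, and let $L_j\le L_0$ fix all neighbors of $x_1,\dots,x_j$. Then $L_{j-1}$ fixes $x_j$ and acts on its neighbors with kernel $L_j$. Every composition factor of $L_0$ therefore has order at most $\Delta!$, which excludes $A_k$ for $k>\Delta$. Consequently

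$$2^{c_1|C|/\Delta}\le K(L_0)\le|C|\,K(L_C)\le K(L_C)^2.$$

This proves (13).

Divide the components into $G$-orbits, called classes. In a class of $m$ components, the marked components fall into $k=K(L_C)$ orbits. Their histogram is a $G$-invariant of the coalition, and all combinations of histograms occur. Thus

$$n^D\ge K(G)\ge\prod_{\text{classes}}\binom{m+k-1}m.$$

Each factor is at least $k\ge2$. There are therefore $O(\log n)$ classes, and by (13) each component has $O(\log n)$ slots. The classes with $m<n/\log^3n$ cover $O(n/\log n)$ slots. If any other class had $k-1\ge j:=\lfloor D\rfloor+1$, its factor would be at least $m^j/j!>n^D$ for large $n$. ∎

*Proof of Theorem B.* Proposition 2 shows that the third condition implies the first, and Proposition 1 shows that the first implies the second.

Assume the second, and let $G$ be the group it supplies. Let $F$ consist of the edges of $H$ inside components of $\Gamma$ with at most $D$ slots. In (3), the orbits outside $\Gamma$ contribute at most $\delta$, and the others contribute at most $|\Gamma\cap M_i|/r$. By Lemma 2, $F$ has at least

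$$\big(\|P_GQ_{M_i}\|_2^2-\delta-o(1)\big)r$$

edges of color $i$. Since $\eta$ and $\delta$ are arbitrary, the third condition follows. ∎

## C PROOF OF PROPOSITION 3

Let $A$ be a set of colored pairs that forms a partial matching between $X$ and $Y$ in each color. Since $r(r-1)\cdots(r-m+1)\ge(r/\mathrm e)^m$,

$$\mathbb P(A\subseteq H)\le(\mathrm e/r)^{|A|}. \tag{14}$$

### C.1 A count over all permutations

Let $g$ move $w$ slots, arranged in $c$ nontrivial cycles. Let $A$ be as above, with all endpoints moved by $g$. The permutation $g$ acts on colored pairs. Along its orbits, $A$ splits into three kinds of pieces.

- A *run* is a maximal consecutive segment of an orbit that is not wholly contained in $A$.
- An *internal orbit* is contained in $A$ and has its endpoints in one cycle of $g$. If it contains $\{x,g^jx\}$, it also contains $\{g^jx,g^{2j}x\}$. The matching property forces $g^{2j}x=x$, so the partner of $x$ is its antipode in the cycle.
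- A *linking orbit* is contained in $A$ and joins two cycles. For a pair $\{x,y\}$ in it, the matching property gives $g^jx=x$ if and only if $g^jy=y$. The two cycles therefore have the same length $l$, and the orbit has $l$ pairs.

Let $u$ count the runs and $f$ the linking orbits. The number of pairs of $A$ that $g$ maps into $A$ is $a'=|A|-u$.

Given $g$, describe $A$ one color at a time. In each piece, choose one endpoint of a first pair as an anchor. Anchors of one color are distinct. Record the set of anchors, the kinds of the pieces, and their lengths. These have at most $2^n$, $3^n$ and $2^n$ possibilities, respectively. For each run and each linking orbit, also record the partner of its anchor. Hence at most $12^{dn}n^{u+f}$ sets $A$ have given values of $u$ and $f$.

The number of permutations with $w-c=m$ is the $m$th elementary symmetric function of $1,\dots,n-1$, which is at most $2^nn^m$. By (14), the expected number of pairs $(g,A)$ with $A\subseteq H$ and prescribed values of $w-c,u,f,a'$ is at most

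$$\mathrm e^{O_d(n)}\,n^{\,w-c+f-a'}.$$

There are polynomially many parameter values. Take $A$ to be all edges of $H$ between moved slots. With high probability, every $g$ then satisfies

$$a'\le w-c+f+\xi,\qquad \xi=C_d\,n/\log n, \tag{15}$$

for a suitable constant $C_d$.

### C.2 Removing the linking orbits

For $l\ge2$, let $c_l$ be the number of $l$-cycles of $g$, and let $f_l$ be the number of linking orbits between them. Apply (15) to the permutation that agrees with $g$ on these cycles and fixes everything else. It preserves at least $lf_l$ edges between moved slots, so

$$lf_l\le lc_l-c_l+f_l+\xi.$$

Hence $f_l-c_l\le\xi$. At most $dr/L$ linking orbits have length greater than $L$. With $L=\sqrt{\log n}$, we obtain

$$f-c\le L\xi+dr/L=O_d\big(n/\sqrt{\log n}\big).$$

Now (15) gives $a'\le w+O_d(n/\sqrt{\log n})$.

An edge with exactly one fixed endpoint is never preserved, since that endpoint has only one edge of each color. Thus $a(g)=e_H(Z_g)+a'$, which proves (8). ∎

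## D PROOF OF THEOREM D

### D.1 Below the threshold

The graph $M_1\cup M_2$ has as many cycles as a uniform permutation of $r$ points, hence $o(r)$ with high probability. Put $s=\lfloor2/\gamma\rfloor+1$. Cutting it into paths of at most $s$ slots loses at most $2r/s+o(r)<\gamma r$ edges. The type count in A.1 gives the upper bound in (11).

For the lower bound, fix $D$. By (14), the expected number of cycles of $H$ of length at most $D$ is bounded. With high probability there are $o(n)$ of them.

Suppose that $K(G)\le n^D$ and $R(G)\ge2-\gamma$. Form $\Gamma$ with $\delta=\gamma^2/d$. Let $a_C$ be the expected number of edges of $H[C]$ preserved by a uniform element of $L_C$. Each orbit $O\subseteq\Gamma$ is a disjoint union of orbits $O'$ of the groups $L_C$, and Cauchy–Schwarz gives

$$\frac{|O\cap M_i|^2}{|O|}\le\sum_{O'\subseteq O}\frac{|O'\cap M_i|^2}{|O'|}.$$

Summing over orbits and colors in (3) yields

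$$(2-\gamma)r\le\gamma^2r+\sum_Ca_C.$$

By Lemma 2, all but $o(n)$ slots lie in components for which $K(L_C)\le D+1$ and $H[C]$ is a forest. The other components contribute $o(n)$ to the sum. Put $\beta=\gamma/2+\gamma^2$. For large $r$, some component of the first kind, of size $b$, has $a_C\ge(1-\beta)b$.

For $g\in L_C$, let $j(g)\ge1$ be the number of trees in the spanning forest of preserved edges on $C$. Then $\mathbb Ej(g)=b-a_C\le\beta b$. Thus $b\ge1/\beta$, and at least half of $L_C$ has $j(g)\le2\beta b$.

An element $g$ is determined by its broken edges, of which there are fewer than $j(g)$, and by the image of the least slot in each tree. The colors determine all remaining images. Since $H[C]$ has fewer than $b$ edges, it follows that $|L_C|\le2b^{4\beta b}$. Therefore

$$\log_2K(L_C)\ge b-\log_2|L_C|\ge b(1-4\beta\log_2b)-1.$$

If $b\le\gamma^{-4}$, this is at least $2/\gamma-16\log_2(1/\gamma)-5$. If $b>\gamma^{-4}$, then (13) gives $\log_2K(L_C)=\Omega_d(\gamma^{-2})$, which is larger for small $\gamma$. In both cases

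$$\log_2(D+1)\ge2/\gamma-16\log_2(1/\gamma)-5.$$

Any fixed $D$ violating this inequality is therefore infeasible with high probability. This proves (11). ∎

### D.2 Small dense sets exist for all bindings

Put $k=\lceil\gamma r\rceil$, and let $z_H(\gamma)$ be the least size of a set with excess at least $k$.

**Lemma 3.** *For $d\ge3$, small $\gamma$ and large $r$, every $H$ satisfies*

$$z_H(\gamma)\le(1+o_\gamma(1))\,k\log_{d-1}(1/\gamma).$$

*Proof.* Let $t=\lceil\sqrt{\ln(1/\gamma)}\rceil$, and let $h$ be the least integer with $(k/t)(d-1)^{h-1}\ge2^tn$. Then $h=(1+o_\gamma(1))\log_{d-1}(1/\gamma)$.

Suppose at least $k/t$ edges leave a set $Z$. There are then at least $2^tn$ nonbacktracking walks of length $h$ that start by leaving $Z$. If one returns to $Z$ or repeats a slot, stop it at the first such time and add its slots to $Z$. This adds at most $h$ slots and raises the excess by at least one.

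Otherwise all these walks are paths, and $2^t$ of them have the same endpoint. Contract $Z$ to a point. The symmetric differences of these paths with a fixed one are distinct elements of the binary cycle space, so their union has cycle rank at least $t$. Start from the fixed path. Each further path not already in the union raises its rank, so at most $t+1$ paths reach rank $t$. Adding their slots to $Z$ costs at most $(t+1)h$ slots and raises the excess by at least $t$.

In either case, we pay at most $(1+1/t)h$ slots per unit of excess.

Start with $Z=\varnothing$ and continue until the excess reaches $k$. Use the enlargement above whenever at least $k/t$ edges leave $Z$, and add an arbitrary slot otherwise. Just before an arbitrary addition, regularity gives

$$2(e_H(Z)-|Z|)>|Z|-k/t.$$

After the last arbitrary addition, therefore, $|Z|\le3k$ and the excess is at least $-k/(2t)-1$. The final size is at most

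$$3k+(1+1/t)h\,\big(k+k/(2t)+1\big)+(t+1)h.$$

This is the claimed bound. ∎

### D.3 Random bindings have no smaller dense sets

**Lemma 4.** *For $d\ge3$ random bindings and small $\gamma$, with high probability*

$$z_H(\gamma)\ge(1-o_\gamma(1))\,k\log_{d-1}(1/\gamma).$$

*Proof.* A set of size $z$ and excess at least $k$ contains a minimal subgraph with $k$ more edges than slots. This subgraph has minimum degree at least two and $m$ edges, where $k\le m\le z+k$. Suppose $m_i$ of them have color $i$.

Assign to each slot the set $I$ of colors incident to it in the subgraph. Color $i$ occurs on $m_i$ slots of each side, and $|I|-2$ sums to $2k$ over the nonempty sets. For positive $\theta$ and $x_i$, the number of such assignments is at most

$$\theta^{-2k}\prod_ix_i^{-2m_i}\,\exp\Big(n\sum_{|I|\ge2}\theta^{|I|-2}\prod_{i\in I}x_i\Big),$$

where unused colors are omitted. By the entropy bound for binomial coefficients, each assignment is realized with probability

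$$\prod_i\binom r{m_i}^{-1}\le(r+1)^d\,\mathrm e^{m^2/r}\prod_i\Big(\frac{m_i}{\mathrm er}\Big)^{m_i}.$$

Choose $x_i^2=m_i/((d-1)r)$ and $\theta=(k/m)\sqrt{r/m}$. The terms with $|I|=2$ contribute at most $r(d-1)\sum_ix_i^2=m$ to the exponent. Since $\theta x_i\le k/m\le1$ and $x_i^2\le m/r$, the remaining terms contribute at most $2^{d+1}k$.

With $\lambda=m/k$, the expected number of these subgraphs is at most

$$(r+1)^d\exp\Big(k\big[\lambda\ln(d-1)+3\ln\lambda+\lambda^2k/r+2^{d+1}-\ln(r/k)\big]\Big).$$

Fix $\eta>0$. For small $\gamma$ and large $r$, the bracket is at most $-1$ whenever $\lambda\le(1-\eta)\log_{d-1}(1/\gamma)$. Summing over the polynomially many vectors $(m_i)$ shows that, with high probability, no such subgraph exists. The lemma follows from $z\ge m-k$. ∎

### D.4 Above the threshold

Apply both parts of Theorem C with $\eta=\gamma^2$. They give

$$z_H(\gamma-\gamma^2)\le\log_2K_H(2+\gamma)\le z_H(\gamma+\gamma^2)+O_{d,\gamma}(\log n).$$

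The right inequality holds for all bindings, and the left holds with high probability for random bindings. Lemmas 3 and 4 now give (12). ∎
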